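# Nearly tight bounds for computing fuzzy unification degrees with monotone circuits

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the fuzzy Order-Sorted Feature (OSF) logic of Milanese and Pasi, the unifier of two terms comes with a degree. For terms with $m$ tags over a taxonomy with $n$ sorts and $e$ edges, this degree can be computed with $O(m(n+e))$ minima and maxima. We determine how far the bound can be improved by circuits whose gates are arbitrary nondecreasing functions of two arguments. Assume $n\le e\le n^2$ and $2\le m\le e$. For every fixed $k\ge2$, if paths made of variable-weight edges have length less than $2k$, the worst-case circuit size is $e\cdot\min\{m,n,e^{1-1/k}\}$ up to polylogarithmic factors. Without a restriction on path lengths it is $e\cdot\min\{m,n\}$ up to a factor $e^{o(1)}$. The lower bounds are unconditional. They hold for terms with a single feature, and even for approximating the degree.

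## 1. Introduction

OSF logic describes classes of objects by record-like terms whose nodes, called *tags*, carry sorts from a lattice [2]. Unification matches the tags of two terms and intersects their sorts. Milanese and Pasi [1] allow one sort to be subsumed by another to a degree. Their taxonomy is a weighted directed acyclic graph (DAG), and a subsumption is as strong as its best path, a path being as strong as its weakest edge. The same machinery underlies their later treatment of similarity [4].

The unifier itself does not depend on the weights. The additional cost of fuzziness lies in the *unification degree*, the least degree to which a sort of the unifier is subsumed by a sort that it replaced. For instance, suppose that
$$\mathit{book}(\mathit{form}\to\mathit{novella},\ \mathit{author}\to\mathit{poet})$$
is unified with the more general term
$$\mathit{book}(\mathit{form}\to\mathit{fiction},\ \mathit{author}\to\mathit{writer}).$$
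We need the best path from *novella* to *fiction* and the best path from *poet* to *writer*, and we report the weaker of the two. One traversal of the taxonomy per tag [3] gives the bound $O(m(n+e))$ of [1]. Since only one number is wanted, one may hope to share most of this work. We determine how much of it can be shared.

**Computing with fuzzy connectives.** Once the taxonomy and the terms are fixed, the method of [1] applies a fixed sequence of minima and maxima to the weights. We allow any sequence of nondecreasing binary operations, tailored to the taxonomy and the terms at no cost. These are the *monotone real circuits* of [5, 6]. Their gates include every t-norm, t-conorm, weighted mean and nondecreasing hedge.

**How far the bound can be improved.** The answer depends on the *depth* of the taxonomy, the length of a longest path made of edges whose weights may vary. For $n\le e\le n^2$, $2\le m\le e$ and depth less than $2k$, with $k\ge2$ fixed, the worst-case number of gates is
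$$e\cdot\min\{m,\ n,\ e^{1-1/k}\}$$
up to polylogarithmic factors. When $m$, $n$ and $e$ have the same order, the exponents are as follows.

| Depth at most | 3 | 5 | 7 | $2k-1$ | unrestricted |
|---|---|---|---|---|---|
| Exponent in [1] | 2 | 2 | 2 | 2 | 2 |
| Optimal exponent | $3/2$ | $5/3$ | $7/4$ | $2-1/k$ | 2 |

Thus shallow taxonomies admit a polynomial improvement. In general, for $m\le n$, one traversal per tag is optimal up to a factor $e^{o(1)}$, at every edge density.

A restriction on the model is necessary. Binary search over the weights, with fast matrix multiplication for reachability, computes the degree in truly subcubic time when $m=n$ and $e$ has order $n^2$. Our lower bound in that case is nearly cubic.

**Earlier work.** We know of no published lower bound for the unification degree that is superlinear in $m+n+e$. A single pair of sorts has a linear-size circuit; see [13, 14] for circuits for path problems over semirings. The cubic bounds for monotone matrix multiplication [8, 9] require all the outputs and do not apply to their minimum. The bounds for cliques [10, 11] concern the existence of one witness, whereas a high unification degree requires a witness for every tag. Choudhury, Limaye, Sreenivasaiah and Srinivasan [12] prove nearly quadratic bounds for a monotone form of orthogonal vectors. That problem compares all pairs from two lists, so its bound does not exceed the number of comparisons, which is our $m$.

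Our upper bound adapts the splitting by vertex degree of Alon, Yuster and Zwick [7]. Our hard graphs use overlapping windows, as does the reduction from cliques to cycles in [19]. The lower bound uses Razborov's method of approximations [10], with paths tested against random two-colourings as in the depth bounds for connectivity [15, 16]. It also uses the restoration of density from communication complexity [17, 18].

The factor $m$ comes from the way these tools are combined. The usual approximation argument ends once errors have affected a constant fraction of the positive inputs, which here takes only about $e$ gates. We continue by fixing a few witnessing paths whenever the surviving inputs become biased, and we build the fixed paths into the negative inputs. A circuit must spend about $e$ gates for every path that it forces us to fix.

**Structure of the paper.** Section 2 defines the problem and the model. Sections 3 and 4 give the upper and the lower bounds. Section 5 adds an elementary reduction for unrestricted algorithms that report the degree after each constraint. The proofs are in Appendices A–C. Logarithms are binary.

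## 2. Unification degrees and monotone circuits

Fix a least weight $\beta_0\in(0,1)$.

**Definition 2.1 (Taxonomy).** A *taxonomy* is a DAG of sorts whose reachability order becomes a lattice when a least sort $\bot$ and a greatest sort $\top$ are adjoined. Each edge is either *graded* or a *background* edge. A *weighting* gives each graded edge a weight in $[\beta_0,1]$, while background edges always have weight $\beta_0$. The *depth* is the largest number of edges on a path that consists of graded edges only.

Given a weighting, put ${\preceq}(s,t)=1$ if $s=t$, $s=\bot$ or $t=\top$. Otherwise ${\preceq}(s,t)$ is the maximum, over the paths from $s$ to $t$, of the least weight on the path, and is $0$ if there is no path. This is a bounded fuzzy lattice in the sense of [1]. Every finite bounded fuzzy lattice arises in this way, with all edges graded and $\beta_0$ small enough.

The only fact about OSF terms that we need is the following.

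**Theorem 2.2 (Unification degree [1, Section 6]).** *Let $\psi_1,\psi_2$ be unifiable normal OSF terms without common tags. For a tag $X$ of either term, let $t_X$ be its sort, and let $s_X$ be the sort of the corresponding tag of the unifier. Then the unification degree is*
$$\min_X\ {\preceq}(s_X,t_X).\tag{1}$$
*If the unifier is equivalent to $\psi_1$, this is also the degree to which $\psi_1$ is subsumed by $\psi_2$.*

The pairs $(s_X,t_X)$ are comparable and do not depend on the weighting. For terms that are not unifiable the degree is constant, so we ignore that case.

**Definition 2.3 (Monotone circuit).** A *monotone circuit* has the weights of the graded edges and constants from $[0,1]$ as inputs. Each gate applies a function $[0,1]^2\to[0,1]$, nondecreasing in both arguments, to two inputs or earlier gates. Different gates may use different functions. The *size* is the number of gates.

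**Definition 2.4 (Instance).** An *$(m,n,e)$-instance* consists of a taxonomy with at most $n$ sorts and $e$ edges, and two unifiable normal terms with at most $m$ tags in total. A circuit *computes its degree* if it outputs (1) for every weighting.

## 3. Upper bounds for shallow taxonomies

Paths through a sort with many neighbours can be handled for all tags together, and there are few such sorts. In a shallow taxonomy, each remaining path splits into two halves that are short enough to be listed.

**Theorem 3.1 (Upper bound).** *Let $n\le e$ and $m\le e$. The degree of every $(m,n,e)$-instance is computed by a circuit with $O(e\cdot\min\{m,n\})$ minima and maxima. If the depth is less than $2k$, it is computed by such a circuit of size*
$$O\big(k\,e\cdot\min\{m,n,e^{1-1/k}\}\big).$$
*Given the pairs in (1), the same bounds hold for the running time on a random-access machine.*

## 4. Lower bounds

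### 4.1. Window graphs

**Definition 4.1 (Window graph).** Let $k\ge2$ and $1\le a\le b\le(k-1)a$ be integers, and put
$$h=2k-1,\qquad d=2^a,\qquad V=2^b,\qquad N=Vd.$$
The *window graph* has layers $0,\dots,h$, each a copy of $\{0,1\}^b$. There is an edge from $u$ in layer $i$ to $v$ in layer $i+1$ if the last $b-a$ bits of $u$ are the first $b-a$ bits of $v$. The copies of a word $x$ in layers $0$ and $h$ are denoted $s_x$ and $t_x$. The vertices of the other layers are *inner*.

The graph has $hN$ edges, and $N\le d^k$. Let $Y=\{0,1\}^{ha-b}$. Each $y\in Y$ gives a path $P(x,y)$ from $s_x$ to $t_x$, whose vertex in layer $i$ consists of bits $ia+1,\dots,ia+b$ of the word $xyx$.

**Example 4.2 (Window graph).** Let $k=3$ and $b=2a$, and read words in blocks of $a$ bits. For $x=x_1x_2$ and $y=y_1y_2y_3$, the path $P(x,y)$ is
$$x_1x_2\to x_2y_1\to y_1y_2\to y_2y_3\to y_3x_1\to x_1x_2.$$
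Its middle edge does not depend on $x$, so every middle edge is relevant to every pair $(s_x,t_x)$. ▷

Let $c=\lceil\log(16k)\rceil$. A set $I\subseteq\{0,1\}^b$ is *admissible* if, in each of its words, the first $c$ bits equal the last $c$ bits. This leaves enough room to connect all the pairs $(s_x,t_x)$, $x\in I$, by disjoint paths.

A subgraph is *positive* if it has a path from $s_x$ to $t_x$ for every $x\in I$, and *negative* otherwise. We identify a subgraph with the weighting that is $1$ on its edges and $\beta_0$ elsewhere. Finally, put
$$z=8\log N,\qquad r=8k^2(4^kz+1),\qquad B=(2k)^{2k},\qquad \Lambda=(2k+1)\,B\,(2k)!\,(Br)^{2k}.$$
Thus $\Lambda=(k^k\log N)^{O(k)}$, which is polylogarithmic in $N$ for fixed $k$.

**Theorem 4.3 (Separating positive from negative subgraphs).** *Suppose that $N\ge\Lambda^4$ and that $I$ is nonempty and admissible. If a monotone circuit has a larger output on every positive subgraph than on every negative subgraph, then it has more than $|I|N/\Lambda^3$ gates that are not maxima.*

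### 4.2. Fuzzy lattices and OSF terms

The reachability order of a window graph is not a lattice. However, the definition in [1] asks only that the subsumptions of positive degree form a lattice. We can therefore repair the order with background edges, without changing the subsumptions of degree $1$ between the vertices of the graph.

**Theorem 4.4 (Lower bound).** *There is an absolute constant $C$ such that, for all integers $k\ge2$, $m\ge2$ and $2\le n\le e\le n^2$, some $(m,n,e)$-instance of depth less than $2k$ has the following property. Every monotone circuit that approximates its degree, on all weightings, with additive error less than $(1-\beta_0)/2$ has at least*
$$\left\lfloor\frac{e\cdot\min\{m,n,e^{1-1/k}\}}{(k^k\log e)^{Ck}}\right\rfloor$$
*gates that are not maxima. The terms use at most one feature, and the first is subsumed by the second.*

The error threshold cannot be raised, since a constant achieves error $(1-\beta_0)/2$. By Theorem 2.2, the bound also applies to subsumption degrees.

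**Corollary 4.5 (Complexity of the unification degree).** *Let $n\le e\le n^2$ and $2\le m\le e$. The worst-case size of monotone circuits for the degree of an $(m,n,e)$-instance is*

1. *$e\cdot\min\{m,n,e^{1-1/k}\}$ up to a factor $(\log e)^{O(1)}$, for depth less than $2k$ with $k\ge2$ fixed;*
2. *$e\cdot\min\{m,n\}$ up to a factor $2^{O((\log e)^{2/3}\log\log e)}$, for unrestricted depth.*

**Remark.** In the hard taxonomies no path has more than $4k-2$ edges, even when background edges are counted. Declaring all edges graded preserves the lower bound. Hence part 2 also holds for taxonomies without background edges.

## 5. Degrees during normalization

A constraint solver may need the degree after each new constraint. For a consistent conjunction $X:t_1\ \&\cdots\&\ X:t_j$, the analogue of (1) is $\min_i{\preceq}(s,t_i)$, where $s$ is the greatest lower bound of $t_1,\dots,t_j$. One traversal per constraint gives the degrees of all prefixes of $m$ constraints in time $O(m(n+e))$.

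For this task, a polynomial improvement by any algorithm would have consequences for the *orthogonal vectors* problem. That problem asks whether two lists of $q$ vectors in $\{0,1\}^D$ contain a pair, one from each list, with disjoint supports. The reduction follows the familiar one for graph diameter [21].

**Proposition 5.1 (Degrees of all prefixes).** *Let $0<\varepsilon<1$. Suppose that, given a weighted taxonomy and $m$ sort constraints on one tag, the degrees of all prefixes can be computed in time $O((m(n+e))^{1-\varepsilon}+m+n+e)$. Then orthogonal vectors can be solved in time $O((q^2D)^{1-\varepsilon}+qD)$.*

## 6. Conclusion

We have determined the exponent of the monotone circuit complexity of unification degrees for every odd depth from three onwards, and for unrestricted depth. For even depths, our results place it between the values for the neighbouring odd depths, and its exact value remains open. We also leave open whether an unrestricted algorithm can compute a single unification degree in truly subquadratic time on sparse taxonomies.

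## Appendix A. Proofs for Section 3: Upper bounds for shallow taxonomies

*Proof of Theorem 3.1.* Discard repeated pairs in (1), and pairs whose degree is $1$ by convention. For each remaining pair $(s,t)$, the value ${\preceq}(s,t)$ is the maximum of $\beta_0$ and the strengths of the graded paths from $s$ to $t$. So we work in the subgraph of graded edges.

A traversal in topological order computes the best paths from one sort to all others with $O(e)$ gates. The same holds for paths into one sort. There are at most $\min\{m,n\}$ distinct sources, which proves the first bound.

Now let the depth be less than $2k$, and put $\Delta=e^{1/k}$. Call a sort *heavy* if it is incident with more than $\Delta$ graded edges. There are at most $2e/\Delta$ heavy sorts. For each of them, two traversals and $O(m)$ further gates account for all paths through it. This costs $O(e^2/\Delta)$ gates.

Delete the heavy sorts. At most $ke\Delta^{k-1}$ paths with between $1$ and $k$ edges remain. Compute the strength of each from that of its prefix, and group the paths by their endpoints. For all endpoints $u,v$ that occur, this gives the strength $\sigma(u,v)$ of the best such path.

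Every remaining path from $s$ to $t$ consists of a possibly empty path with at most $k-1$ edges from $s$ to some $u$, followed by a path with between $1$ and $k$ edges. There are at most $k\Delta^{k-1}$ choices for the first part. For each, take the minimum of its strength and $\sigma(u,t)$, if the latter is defined, and maximize over the choices.

The total is $O(e^2/\Delta+k(e+m)\Delta^{k-1})=O(ke^{2-1/k})$. Grouping and lookups can be done by radix sorting pairs of sorts, which gives the same bound on the running time. ∎

## Appendix B. Proofs for Section 4: Lower bounds

Throughout B.1–B.4 we assume the hypotheses of Theorem 4.3. Since $d\ge N^{1/k}\ge(Br)^8$, we have $a\ge2c$ and $d\ge48k^3$.

### B.1. Paths and routings

For a set $A$ of vertices, define
$$\operatorname{wt}(A)=\sum_{x\in\{0,1\}^b}\ \Pr_{y\in Y}\,[A\subseteq P(x,y)].$$
This is zero if two vertices of $A$ share a layer. The *position* of a vertex is its layer modulo $h$. If $A$ occupies $j$ positions, they cut the cycle $\mathbb Z_h$ into $j$ positive *gaps* with sum $h$.

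**Lemma B.1 (Weights).** *If $A$ occupies $j\ge1$ positions, then $\operatorname{wt}(A)\le\max\{d^{1-j},1/N\}$. If $j=3$ and all gaps are at most $k-1$, then $\operatorname{wt}(A)\le1/N$.*

*Proof.* Read $xy$ as a cyclic word of length $ha$. A vertex at position $i$ prescribes the $b$ bits starting at $ia+1$. If the gaps are $g_1,\dots,g_j$, the number of prescribed bits is
$$\ell=\sum_i\min\{g_ia,b\},$$
and $\operatorname{wt}(A)\le2^{b-\ell}$.

Call a gap $g$ *long* if $ga\ge b$. If no gap is long, then $\ell=ha\ge2b+a$. Otherwise $\ell\ge b+(j-1)a$. This proves the first statement.

For the second, two or more long gaps give $\ell\ge2b+a$. A single long gap $g\le k-1$ gives $\ell=b+(h-g)a\ge b+ka\ge2b+a$. ∎

A *routing* is a tuple $G=(y_x)_{x\in I}$ for which the paths $P(x,y_x)$ are vertex-disjoint. We identify it with the union of these paths, which is a positive subgraph.

**Lemma B.2 (Number of routings).** *There are at least $2^{-|I|/4}|Y|^{|I|}$ routings.*

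*Proof.* Choose the paths one after another. Consider the path for $x$ and an inner layer. The window of this layer cannot overlap both copies of $x$ in $xyx$, since $|y|\ge ka>b$. It contains some number $f\ge a$ of bits of $y$, together with a prefix or suffix of $x$ of length $b-f$. For random $y$, the vertex in this layer is therefore uniform in a set of $2^f$ vertices.

The path of another word $x'$ can enter this set only if $x'$ has the same prefix or suffix. At most $2^{f-c}$ words of $I$ do, because the other $f$ bits include the first or the last $c$ bits, which are determined by the opposite end of the word.

So the new path meets an earlier one in this layer with probability at most $2^{-c}\le1/(16k)$. It avoids all earlier paths with probability at least $7/8>2^{-1/4}$. ∎

We shall maintain a nonempty family $\mathcal G$ of routings and a set $K\subseteq I$ such that all members of $\mathcal G$ agree on $K$. The paths indexed by $K$ are *fixed*, and the other indices and paths are *free*. The *density* of $(\mathcal G,K)$ is
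$$|\mathcal G|\big/|Y|^{|I|-|K|}\le1.$$

The family is *spread* if, for every set $J$ of free indices, each value of $(y_x)_{x\in J}$ occurs in at most a fraction $(2/|Y|)^{|J|}$ of $\mathcal G$. In that case, for all sets $Y_x\subseteq Y$,
$$\Pr_{G\in\mathcal G}[\,y_x\in Y_x\text{ for all }x\in J\,]\le\prod_{x\in J}\frac{2|Y_x|}{|Y|}.\tag{2}$$
In particular, given sets $A_1,\dots,A_j$ lie on $j$ distinct free paths with probability at most $\prod_i2\operatorname{wt}(A_i)$.

### B.2. Patterns

A *pattern* is a possibly empty family of disjoint vertex sets, called *classes*, each with at least two vertices. It *holds in* a routing if each class lies on a single path.

The *join* $T\sqcup T'$ is obtained from the classes of $T$ and $T'$ by repeatedly merging classes that intersect. Since the paths of a routing are disjoint, the join holds in a routing exactly when both patterns do.

A pattern is *small* if it has at most $2k$ vertices and the layers of any two vertices in one class differ by at most $k-1$.

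**Lemma B.3 (Large patterns are rare).** *Let $\mathcal G$ be spread. Let $T$ consist of some classes of the join of two small patterns, and suppose that $T$ avoids the fixed paths. If $T$ is not small, it holds in at most a fraction $(4k)^{2k}/N$ of $\mathcal G$.*

*Proof.* Suppose first that some class has two vertices whose layers differ by at least $k$. This class was obtained by merging intersecting classes of small patterns, so its consecutive occupied layers differ by at most $k-1$.

Let $i$ be its first occupied layer, let $i''$ be the first occupied layer with $i''\ge i+k$, and let $i'$ be the occupied layer preceding $i''$. The three numbers $i'-i$, $i''-i'$ and $h-(i''-i)$ all lie between $1$ and $k-1$. By Lemma B.1 and (2), the class lies on a free path with probability at most $2/N$.

Otherwise $T$ has more than $2k$ vertices. It has at most $4k$ vertices, and hence at most $2k$ classes. If $T$ holds, group its classes according to the path that contains them. There are at most $(2k)^{2k}$ groupings.

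A group with $v$ vertices in distinct layers occupies at least $1+v/2$ positions. Indeed, a single class occupies $v\ge2$ positions, as it cannot meet both layers $0$ and $h$. A union of several classes has $v\ge4$ and occupies at least $v-1$ positions.

Each group thus has weight at most $\max\{d^{-v/2},1/N\}$. The product of these weights is at most $\max\{d^{-k},1/N\}=1/N$. By (2), each grouping contributes probability at most $2^{2k}/N$. ∎

A *sunflower* consists of $r$ small patterns $T_1,\dots,T_r$ such that

- their vertex sets are distinct and have the same size;
- any two of these sets have the same intersection, called the *core*; and
- all the patterns induce the same partition of the core.

The *core pattern* $T_0$ is this partition without its singletons. It is small, has fewer vertices than $T_i$, and holds in every routing in which some $T_i$ holds. The *petals* are the $r$ vertex sets with the core removed.

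**Lemma B.4 (Finding sunflowers).** *Any set of more than $\Lambda$ small patterns contains a sunflower.*

*Proof.* A set of at most $2k$ vertices has at most $B$ partitions. Hence, for some $\ell\le2k$, the patterns have more than $(2k)!(Br)^{2k}$ distinct vertex sets of size $\ell$.

The Erdős–Rado lemma [20] states that more than $\ell!(p-1)^\ell$ sets of size $\ell$ include $p$ sets whose pairwise intersections coincide. Apply it with $p=Br$, and choose one of our patterns on each resulting set. Some $r$ of these induce the same partition of the core. ∎

A petal is *linked* by a routing if two of its inner vertices lie on the same path. The routing *spoils* the sunflower if it links more than $r/2$ petals.

**Lemma B.5 (Sunflowers are rarely spoiled).** *If $\mathcal G$ is spread, a sunflower that avoids the fixed paths is spoiled by at most a fraction $N^{-8}$ of $\mathcal G$.*

*Proof.* There are at most $2k^2r$ pairs of inner vertices that belong to a common petal. Each has weight at most $1/d$ by Lemma B.1. Let $p_x$ be the probability, for uniform $y$, that $P(x,y)$ contains such a pair. Then $\sum_xp_x\le2k^2r/d$.

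The petals are disjoint, so one path links at most $k$ of them. A spoiling routing therefore has at least $j=r/(2k)$ free paths that contain such a pair. By (2) and $j!\ge(j/3)^j$, this has probability at most
$$\frac{(2\sum_xp_x)^j}{j!}\le\left(\frac{24k^3}{d}\right)^j\le2^{-j}\le2^{-z}=N^{-8}.\qquad∎$$

### B.3. Colourings

Given a set of fixed paths, we define a random colouring $\chi$. The inner vertices of each fixed path form one *unit*. Every vertex outside the fixed paths is a unit by itself. Each unit independently receives a uniform colour from $\{0,1\}$. The endpoints of the fixed paths remain uncoloured.

A pattern *holds in* $\chi$ if none of its classes contains both colours. Let $H_\chi$ consist of the edges whose endpoints do not have opposite colours. We use three facts.

- If $T\sqcup T'$ holds in $\chi$, then so do $T$ and $T'$.
- A class contained in a fixed path never contains both colours.
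- If $x$ is free and $\chi(s_x)\ne\chi(t_x)$, then $H_\chi$ is negative, since every vertex on a path from $s_x$ to $t_x$ is coloured.

The next lemma allows the sunflower to meet the fixed paths. This matters because paths may be fixed after a sunflower has been used.

**Lemma B.6 (The core predicts a petal).** *Suppose that the fixed paths belong to a routing that does not spoil the sunflower $T_1,\dots,T_r$. Then the probability that $T_0$ holds in $\chi$ while none of $T_1,\dots,T_r$ does is at most $N^{-8}$.*

*Proof.* At least $r/2$ petals are not linked. In each of them, the coloured vertices belong to distinct units.

A unit has at most $2k-2$ vertices. Hence at most $4k^2$ petals share a unit with the core, and each petal shares units with fewer than $4k^2$ other petals. We can thus greedily choose at least
$$\frac{r/2-4k^2}{4k^2}=4^kz$$
unlinked petals that share no unit with the core or with each other.

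Condition on colours of the core for which $T_0$ holds. For a chosen $T_i$, give each class the colour present in its part of the core, or colour $0$ if there is none. All coloured vertices of the petal receive the colours of their classes with probability at least $4^{-k}$, and in that case $T_i$ holds.

These events are independent for the chosen petals. They all fail with probability at most $(1-4^{-k})^{4^kz}\le2^{-z}=N^{-8}$. ∎

### B.4. Approximating the circuit

*Proof of Theorem 4.3.* Suppose that the circuit has $S\le|I|N/\Lambda^3$ gates that are not maxima. Call them *binary gates*.

By collapsing consecutive maxima, we may assume that the output, and each argument of a binary gate, is a *maximum gate* of arbitrary fan-in. Its arguments are edge inputs, earlier binary gates and at most one constant. There are then $3S+1$ gates, and we process them in topological order with the output last.

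**Tables.** Each input and gate receives a *table* of at most $\Lambda$ entries $(T,\gamma)$, where $T$ is a small pattern and $\gamma\in[0,1]$. A constant $\gamma$ has the single entry $(\emptyset,\gamma)$. The input for an edge $uv$ has the entries $(\emptyset,\beta_0)$ and $(\{\{u,v\}\},1)$.

Initially $K=\emptyset$ and $\mathcal G$ contains all routings. A gate is processed in five steps.

1. **Restore spreadness.** While some value of $(y_x)_{x\in J}$ violates spreadness, add $J$ to $K$ and keep only the routings with that value. Each such operation multiplies the density by more than $2^{|J|}$.
2. **Combine.** For a maximum gate, take the union of the tables of its arguments. For a binary gate $\varphi$, take all entries $(T\sqcup T',\varphi(\gamma,\gamma'))$, where $(T,\gamma)$ and $(T',\gamma')$ come from its first and second argument.
3. **Simplify.** Delete each entry with a class that meets a fixed path without being contained in it. From the other entries, delete the classes contained in fixed paths.
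4. **Discard.** Delete each entry whose pattern is not small, and remove from $\mathcal G$ the routings in which that pattern holds.
5. **Pluck.** Throughout this step, keep only the largest value for each pattern. While more than $\Lambda$ entries remain, choose a sunflower among their patterns. Replace its entry of least value $\gamma$ by $(T_0,\gamma)$, and remove from $\mathcal G$ the routings that spoil the sunflower.

Each pluck decreases the sum of the numbers of vertices of the entries, so step 5 terminates. Since $S\le N^2$ and $hN\le N^2$, step 2 creates at most $3N^3$ entries. The number of plucks in the whole construction is therefore at most
$$(3S+1)\cdot2k\cdot3N^3\le N^6.\tag{3}$$

**At most half of the paths become fixed.** For a gate $g$, let $\eta_g$ be the fraction of routings removed in steps 4 and 5, relative to the spread family obtained in step 1. Step 4 removes nothing at a maximum gate, and it concerns at most $\Lambda^2$ patterns at a binary gate. Lemmas B.3 and B.5, together with (3), give
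$$\eta_g\le\frac{\Lambda^2(4k)^{2k}}N+N^{-2}\le\frac12,
\qquad
\sum_g\eta_g\le\frac{S\Lambda^2(4k)^{2k}}N+N^{-2}\le\frac{|I|}8.$$
In particular, $\mathcal G$ never becomes empty.

We have $1-\eta\ge2^{-2\eta}$ for $0\le\eta\le1/2$. By Lemma B.2, the final density is thus at least
$$2^{-|I|/4}\cdot2^{-|I|/4}\cdot2^{|K|}.$$
It is also at most $1$, so $|K|\le|I|/2$. From now on $\mathcal G$ and $K$ denote their final values.

**Tables bound the gates from above on routings.** We claim that, for every input or gate $g$ and every $G\in\mathcal G$,

> (P) some entry $(T,\gamma)$ of $g$ holds in $G$ and has $\gamma\ge g(G)$.

This is true for the inputs. Step 2 preserves it by monotonicity, and because the join of two patterns that hold in $G$ also holds. Steps 3 and 4 delete only entries that do not hold in $G$. Deleting a class, or passing to a core pattern, weakens a pattern without changing its value. This proves (P).

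**Tables bound the gates from below on colourings.** Draw $\chi$ with respect to the final fixed paths. Call it *good* if, for every plucked sunflower whose core pattern holds in $\chi$, one of its $r$ patterns holds as well.

Any $G\in\mathcal G$ contains the fixed paths and spoils none of these sunflowers. By Lemma B.6 and (3), $\chi$ is good with probability at least $1-N^{-2}$.

We claim that, for every input or gate $g$ and every good $\chi$,

> (N) each entry $(T,\gamma)$ of $g$ that holds in $\chi$ has $\gamma\le g(H_\chi)$.

This is true for the inputs. Step 2 preserves it by monotonicity, since a join holds in $\chi$ only if both of its parts do. Deleting entries is harmless. The classes deleted in step 3 lie on fixed paths, so they do not affect whether a pattern holds.

Finally, suppose that an entry $(T_0,\gamma)$ introduced by a pluck holds in $\chi$. Then an entry of that sunflower holds too, and its value is at least $\gamma$. Induction over the operations proves (N).

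**The output.** Let $g$ be the output gate and take $G\in\mathcal G$. By (P), its table has an entry $(T,\gamma)$ with $\gamma\ge g(G)$. The pattern $T$ is small. It avoids all fixed paths, since $g$ was processed last.

Choose a free index $x$. No class of $T$ contains both $s_x$ and $t_x$. Consider the event that $s_x$ and its class, if any, receive colour $1$, while $t_x$ and all other vertices of $T$ receive colour $0$. These vertices are distinct units, so the event has probability at least $2^{-2k-2}>N^{-2}$.

It therefore occurs for some good $\chi$. For this colouring $T$ holds and $H_\chi$ is negative. By (N),
$$g(H_\chi)\ge\gamma\ge g(G).$$
This contradicts the hypothesis, since $G$ is positive. ∎

### B.5. The hard instances

*Proof of Theorem 4.4.* If $e^2<(k^k\log e)^{Ck}$, the stated bound is zero and two terms consisting of one tag of sort $\top$ suffice. Assume otherwise.

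**Parameters.** Put $V_0=\min\{n,e^{1-1/k}\}$ and $d_0=e/V_0$. Since $V_0\ge\sqrt e$ and $d_0\ge e^{1/k}$, we have $d_0\le V_0\le d_0^{k-1}$.

Let $d$ be the largest power of two not exceeding $d_0/(8k)$. Let $V$ be the largest power of two not exceeding $\min\{V_0/(8k),d^{k-1}\}$. For large $C$, our assumption on $e$ gives $d\ge2$. Consequently,
$$d\le V\le d^{k-1},\qquad V\ge\frac{V_0}{(16k)^{k-1}},\qquad \frac e{(16k)^k}\le N\le e.$$
For large $C$, the same assumption also gives $N\ge\Lambda^4$. Take the window graph with these parameters, and an admissible set $I=\{x_1,\dots,x_\mu\}$ of size $\mu=\min\{\lfloor m/2\rfloor,V/2^c\}$.

**The taxonomy.** The vertices of the window graph are sorts, and its edges are graded. For $1\le i\le h$, add a sort $o_i$. Add background edges from every vertex of layer $i-1$ to $o_i$, and from $o_i$ to every vertex of layer $i$.

Two sorts are now incomparable only if they are distinct vertices of one layer $i$. Their greatest lower bound is $o_i$ and their least upper bound is $o_{i+1}$, where $o_0=\bot$ and $o_{h+1}=\top$. We have thus defined a taxonomy of depth $2k-1$. It has $2kV+2k+1\le n$ sorts and $hV(d+2)\le e$ edges.

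**The terms.** Using one feature $f$, let
$$\psi_1=X_1:s_{x_1}\big(f\to X_2:s_{x_2}(f\to\cdots X_\mu:s_{x_\mu})\big),$$
$$\psi_2=X'_1:t_{x_1}\big(f\to X'_2:t_{x_2}(f\to\cdots X'_\mu:t_{x_\mu})\big).$$
Each $s_x$ lies below $t_x$, so the unifier is $\psi_1$ up to renaming. By (1), the degree is $\min_{x\in I}{\preceq}(s_x,t_x)$. It equals $1$ on positive subgraphs and $\beta_0$ on negative ones.

An approximation with error less than $(1-\beta_0)/2$ therefore satisfies the hypothesis of Theorem 4.3. The number of its gates that are not maxima exceeds
$$\frac{\mu N}{\Lambda^3}\ge\frac{e\cdot\min\{m,V_0\}}{(k^k\log e)^{O(k)}}.$$
The implied constant does not depend on $C$, so a large enough $C$ proves the theorem. ∎

*Proof of Corollary 4.5.* Part 1 follows from Theorems 3.1 and 4.4. For part 2, use the first bound of Theorem 3.1, and apply Theorem 4.4 with $k=\max\{2,\lceil(\log e)^{1/3}\rceil\}$. Since $n\le e$, we have $\min\{m,n,e^{1-1/k}\}\ge e^{-1/k}\min\{m,n\}$. The total loss is
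$$e^{1/k}(k^k\log e)^{Ck}=2^{O((\log e)^{2/3}\log\log e)}.\qquad∎$$

## Appendix C. Proofs for Section 5: Degrees during normalization

*Proof of Proposition 5.1.* Let the lists be $u_1,\dots,u_q$ and $v_1,\dots,v_q$. Form a chain of sorts
$$c_q\to\dots\to c_1\to z_1\to\dots\to z_D\to a_1\to\dots\to a_q$$
with edges of weight $\beta_0$. Add new sorts $g_1,\dots,g_q$ and the following edges of weight $1$, each replacing any existing edge with the same endpoints:

- $g_{i+1}\to g_i$ for $i<q$, and $c_i\to g_i$ for all $i$;
- $c_i\to z_\ell$ whenever coordinate $\ell$ of $u_i$ is $1$;
- $z_\ell\to a_j$ whenever coordinate $\ell$ of $v_j$ is $1$.

The greatest lower bound of $g_i$ and a sort $s$ of the first chain is the smaller of $c_i$ and $s$. All other pairs are comparable. Adjoining $\bot$ and $\top$ therefore gives a finite lattice, whose DAG has $O(qD)$ sorts and edges.

Consider the constraints $X:a_1,\dots,X:a_q$, followed by $X:g_1,\dots,X:g_q$. After $X:g_i$, the sort of $X$ is $c_i$, and ${\preceq}(c_i,g_j)=1$ for all $j\le i$. Moreover, ${\preceq}(c_i,a_j)=1$ exactly when the supports of $u_i$ and $v_j$ intersect. Hence the degree of this prefix is below $1$ exactly when $u_i$ is orthogonal to some $v_j$. Since $m=2q$, the stated running time follows. ∎

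## References

[1] G. C. Milanese, G. Pasi, Fuzzy order-sorted feature logic, arXiv preprint, July 2023.

[2] H. Aït-Kaci, A. Podelski, Towards a meaning of LIFE, J. Log. Program. 16 (1993).

[3] G. C. Milanese, G. Pasi, Conjunctive reasoning on fuzzy taxonomies with order-sorted feature logic, FUZZ-IEEE, 2021.

[4] G. C. Milanese, G. Pasi, Similarity-based reasoning with order-sorted feature logic, IEEE Trans. Fuzzy Syst. (2024).

[5] P. Pudlák, Lower bounds for resolution and cutting plane proofs and monotone computations, J. Symb. Log. 62 (1997).

[6] A. Haken, S. A. Cook, An exponential lower bound for the size of monotone real circuits, J. Comput. Syst. Sci. 58 (1999).

[7] N. Alon, R. Yuster, U. Zwick, Finding and counting given length cycles, Algorithmica 17 (1997).

[8] M. S. Paterson, Complexity of monotone networks for Boolean matrix product, Theor. Comput. Sci. 1 (1975).

[9] K. Mehlhorn, Z. Galil, Monotone switching circuits and Boolean matrix product, Computing 16 (1976).

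[10] A. A. Razborov, Lower bounds on the monotone complexity of some Boolean functions, Dokl. Akad. Nauk SSSR 281 (1985).

[11] N. Alon, R. B. Boppana, The monotone circuit complexity of Boolean functions, Combinatorica 7 (1987).

[12] T. Choudhury, N. Limaye, K. Sreenivasaiah, S. Srinivasan, New and improved concrete lower bounds for orthogonal vectors, arXiv:2607.23799, 2026.

[13] A. Z. Fan, P. Koutris, S. Roy, Circuits and formulas for Datalog over semirings, Proc. ACM Manag. Data 3 (2025).

[14] S. Jukna, Lower bounds for tropical circuits and dynamic programs, Theory Comput. Syst. 57 (2015).

[15] M. Karchmer, A. Wigderson, Monotone circuits for connectivity require super-logarithmic depth, STOC, 1988.

[16] M. Goldmann, J. Håstad, Monotone circuits for connectivity have depth $(\log n)^{2-o(1)}$, SIAM J. Comput. 27 (1998).

[17] M. Göös, S. Lovett, R. Meka, T. Watson, D. Zuckerman, Rectangles are nonnegative juntas, SIAM J. Comput. 45 (2016).

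[18] A. Garg, M. Göös, P. Kamath, D. Sokolov, Monotone circuit lower bounds from resolution, STOC, 2018.

[19] A. Lincoln, V. Vassilevska Williams, R. Williams, Tight hardness for shortest cycles and paths in sparse graphs, SODA, 2018.

[20] P. Erdős, R. Rado, Intersection theorems for systems of sets, J. London Math. Soc. 35 (1960).

[21] L. Roditty, V. Vassilevska Williams, Fast approximation algorithms for the diameter and radius of sparse graphs, STOC, 2013.
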